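# Newton homotopies take polynomially many steps on average when $d\ge C\sqrt N\log N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze certified tracking of the Newton homotopy $f(x)-t\cdot f(0)$ from the origin, where $f$ consists of $N$ independent complex Gaussian polynomials, of Kac or Kostlan type, in $N$ variables and of the same degree $d\ge2$. For an absolute constant $C$ and $d\ge C\sqrt N\log(Nd)$, we prove that the average number of predictor-corrector steps is at most $\exp(C\sqrt N\log^2(Nd))$. We deduce that this average is polynomial in the input size once $d$ exceeds a constant multiple of $\sqrt N\log N$. In this range, the result confirms behavior suggested by Hauenstein and Liddell and by Armentano and Shub. The earlier bound, for Kostlan systems, contains the Bézout number $d^N$ and is polynomial for $d\ge N^{1+\varepsilon}$. Smaller degrees remain open.

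## Introduction

Perhaps the simplest continuation method for solving a polynomial system is to delete its constant terms, so that the origin is a solution, and then to restore them gradually. For $f:\mathbb C^N\to\mathbb C^N$, this means tracking the solution path $x(t)$ of the Newton homotopy

$$H(x,t)=f(x)-t\cdot f(0)\tag{1}$$

from $x(1)=0$ to $t=0$. For $N=1$, it is the algorithm of Smale [14].

We consider systems of $N$ polynomials of degree $d$, so that the input size is $S=N\binom{N+d}{d}$. The coefficients are independent centered complex Gaussians. Their variances are either all one (*Kac systems*) or the multinomial coefficients (*Kostlan systems*).

Hauenstein and Liddell [9] developed certified trackers for (1). Their experiments on Kac systems suggested that the average number of steps could be polynomial in $S$. Armentano and Shub [1] raised the same possibility for Kostlan systems. They proved the bound $O(d^N(NdS)^{3/2})$, which is polynomial in $S$ when $d\ge N^{1+\varepsilon}$, and its analogue for unequal degrees. Kostlan systems can be solved in average polynomial time by other homotopies [3, 10, 11]. Those methods arrange to follow a uniformly random path, or an approximation of one. When the path is prescribed, as in (1), the usual analysis adds up the costs of all $d^N$ paths. This is the source of the Bézout number in [1].

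Our main contribution is Theorem 12, which shows that, for both distributions and $d\ge C\sqrt N\log(Nd)$, the average number of steps of `ModifiedNewtonTracker` from [9] is at most

$$\exp\left(C\sqrt N\log^2(Nd)\right).$$

By Corollary 13, this tracker and the algorithm of [1] take $S^{O(1)}$ steps on average once $d$ exceeds a constant multiple of $\sqrt N\log N$. This includes cases in which the Bézout number is far from polynomial. For example, $d^N=S^{\Theta(N^{1/3})}$ when $d\approx N^{2/3}$. It also includes the equal-degree systems with $d\approx N$, for which the deterministic bound of Bürgisser and Cucker [6] is superpolynomial. We do not settle the question for smaller or unequal degrees.

The proof treats the path as a process that gradually reveals the coefficients. We show that the path is determined, to very high accuracy, by $(Nd)^{O(\sqrt N)}$ adaptively chosen linear measurements of $f$. We also show that so few measurements are unlikely to locate a badly conditioned solution. Conditioning on adaptive Gaussian measurements is familiar from other settings, such as [5]. Our local area estimate is a metric counterpart of a theorem of Pukhlikov [12], which bounds the multiplicities occurring in codimension $N$ by $e^{O(\sqrt N)}$, also by using the corank of the Jacobian.

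Section 1 collects background material, and Section 2 gives a bound that sums over all paths. Section 3 describes the geometry of the path, Section 4 treats adaptive measurements, and Section 5 proves the complexity bounds.

## 1 Certified tracking and random systems

Throughout, $N\ge1$, $d\ge2$, and $q=8Nd$. All constants, including those in $O(\cdot)$, are absolute. An event is *typical* if it fails with probability $O(q^{-8N})$. We write $B(y,u)$ for a closed Euclidean ball and $\succeq$ for the positive semidefinite order on matrices and kernels. By Schur's product theorem, inequalities between positive semidefinite kernels may be multiplied pointwise.

### 1.1 The γ-metric

Almost surely, $f-f(0)$ is a proper map having $0$ as a regular value. The real cone over its critical values has measure zero, and $f(0)$ is independent of $f-f(0)$. Hence, almost surely, $x(t)$ exists on $[0,1]$ with $Df(x(t))$ invertible. With Smale's invariant [4, Ch. 8]

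$$\gamma(f,x)=\sup_{k\ge2}\left\|\frac{Df(x)^{-1}D^kf(x)}{k!}\right\|^{\frac1{k-1}},$$

the length of the path in the γ-metric is

$$\mathcal L=\int_0^1\gamma(f,x(t))\cdot\|Df(x(t))^{-1}f(0)\|\,dt.$$

The proof of [9, Thm. 4] shows that each step of `ModifiedNewtonTracker`, except possibly the last, covers γ-length at least $1/352$. We use that result in the following form.

**Theorem 1** *If $Df$ is invertible along the path, then* `ModifiedNewtonTracker` *returns a certified approximate solution of $f=0$ after at most $1+352\mathcal L$ predictor-corrector steps.*

As in [9], this tracker uses exact arithmetic and exact values of $\gamma$.

### 1.2 Gaussian systems

Write $f(x)=A\phi(x)$. Here $A$ is an $N\times\binom{N+d}d$ matrix of independent standard complex Gaussians and $\phi(x)=(c_\lambda x^\lambda)_{|\lambda|\le d}$. For Kac systems $c_\lambda=1$, and for Kostlan systems $c_\lambda^2=d!/(\lambda!\,(d-|\lambda|)!)$. Define

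$$K_d(x,y)=\langle\phi(x),\phi(y)\rangle,\qquad \kappa(x,y)=1+\langle x,y\rangle,$$

and abbreviate $K(x)=K_d(x,x)$ and $\kappa(x)=\kappa(x,x)$. The Fubini–Study norm of a tangent vector $v$ at $x$ satisfies

$$\|v\|_x^2=\frac{\kappa(x)\|v\|^2-|\langle v,x\rangle|^2}{\kappa(x)^2},\qquad \frac{\|v\|}{\kappa(x)}\le\|v\|_x\le\|v\|.$$

In the spirit of [8], we measure $f$ using a supremum norm:

$$Z=\max\left\{1,\ \frac{\|A\|_F}{\sqrt S},\ \sup_x\frac{\|f(x)\|}{\sqrt{K(x)}}\right\}.$$

**Lemma 2** *The following hold for both distributions.*

*(a) For $0\le k\le d$, we have $K_d\succeq q^{-k}\kappa^kK_{d-k}$ and $K(x)\le\kappa(x)^kK_{d-k}(x,x)$.*

*(b) The gradient of $\log K$ has norm at most $q/(2\sqrt\kappa)$. If $\|y-x\|\le\sqrt{\kappa(x)}/q$, then $K(x)/4\le K(y)\le4K(x)$.*

*(c) The variance of $Df_i(x)v$, conditional on $f_i(x)$, is at least $K(x)\|v\|_x^2/q$.*

*(d) $\mathbb E Z^{20N}\le q^{O(N)}$. Thus $Z\le Z_0$ is typical for some number $Z_0=q^{O(1)}$.*

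**Proof.** (a) For Kostlan systems, $K_d=\kappa^d$. For Kac systems, the coefficient of $x^\lambda\bar y^\lambda$ in $\kappa K_{d-1}$ lies between $1$ and $N+1$ for every $|\lambda|\le d$. Now iterate.

(b) Comparing coefficients gives

$$\|\partial_j\phi(x)\|^2\le d^2K_{d-1}(x,x)\le d^2(N+1)K(x)/\kappa(x).$$

Hence $\|D\phi\|\le q\|\phi\|/(4\sqrt\kappa)$, which is the first claim. The second follows since $\sqrt\kappa\ge\sqrt{\kappa(x)}/2$ on the segment from $x$ to $y$.

(c) The conditional variance is $\min_c\operatorname{Var}(Df_i(x)v-cf_i(x))$, so it is monotone in the covariance kernel. Let $\psi=K_{d-1}(\cdot,x)/\sqrt{K_{d-1}(x,x)}$, and let $l$ be a Gaussian affine function with covariance $\kappa$. By (a), $K_d$ dominates the covariance of $q^{-1/2}\psi l$. For this function, the conditional variance is

$$q^{-1}K_{d-1}(x,x)\kappa(x)\|v\|_x^2\ge K(x)\|v\|_x^2/q.$$

(d) Let $p=10N$. The function $F=(\|f\|^2/K)^p$ extends to $\mathbb P^N$, and its distribution is invariant under permutations of the homogeneous coordinates. Its supremum is therefore the maximum of $N+1$ variables, each distributed as its supremum on the unit polydisc. For $x$ in this polydisc, (b) and the subharmonicity of $\|f\|^{2p}$ give

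$$F(x)\le4^p\operatorname*{avg}_{B(x,1/q)}F\le4^p(2q\sqrt N)^{2N}\operatorname*{avg}_{B(0,2\sqrt N)}F.$$

At each point, $\mathbb EF\le(N+p)^p$. Also, $\mathbb E(\|A\|_F^2/S)^p\le(1+p)^p$. This proves the moment bound, and Markov's inequality gives the rest. □

The norm of a symmetric multilinear map between Hermitian spaces is attained on the diagonal. Hence Lemma 2(b) and Cauchy's estimate yield

$$\left\|\frac{D^kf(x)}{k!}\right\|\le2Z\sqrt{K(x)}\left(\frac q{\sqrt{\kappa(x)}}\right)^k.\tag{2}$$

Where $Df(x)$ is invertible, define the condition number $\nu$ by

$$\nu(x)^2=K(x)\sum_{i=1}^N\|Df(x)^{-1}e_i\|_x^2,$$

and put

$$\mathcal I=\int_0^1\nu(x(t))^2\,dt,\qquad\mathcal J=\int_0^1\nu(x(t))^{5/2}\,dt.$$

**Lemma 3** *We have $\mathcal L\le2q^3Z^2\mathcal I$. For Kostlan systems, the algorithm of [1] takes at most $1+O(d^{5/2}\sqrt S\,Z^2\mathcal I)$ steps.*

**Proof.** By (2) with $k=1$, the number $M=2Zq\sqrt{K/\kappa}\,\|Df^{-1}\|$ is at least $1$. Then (2) with $k\ge2$ gives $\gamma\le Mq/\sqrt\kappa$. Moreover,

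$$\|Df^{-1}\|\le\kappa\nu/\sqrt K,\tag{3}$$

$\|f(0)\|\le Z$, and $K\ge\kappa^2/q^2$ by Lemma 2(a). Therefore,

$$\gamma\cdot\|Df^{-1}f(0)\|\le2q^2Z^2\nu^2\kappa/\sqrt K\le2q^3Z^2\nu^2.$$

The algorithm of [1] follows the same path using the projective Newton method. By the bound of Shub [13], in the form given in [1, §§1.2–1.3], it takes at most

$$1+O(d^{3/2})\,\|A\|_F\,\|f(0)\|\int_0^1d\,\kappa(x(t))^{d-1}\left\|(DF_t(\zeta)|_{\zeta^\perp})^{-1}\right\|^2dt$$

steps, where $F_t$ is the homogenization of $H(\cdot,t)$ and $\zeta=(1,x(t))$. This inverse maps $e_i$ to the orthogonal projection of $(0,Df^{-1}e_i)$ onto $\zeta^\perp$, which has norm $\sqrt\kappa\,\|Df^{-1}e_i\|_x$. Since $K=\kappa^d$, the integrand is at most $d\nu^2$. □

### 1.3 Volumes of algebraic sets

We need the following classical facts; see [7]. Let $Y\subset\mathbb C^N$ be algebraic of pure dimension $p\ge1$, and let vol denote $2p$-dimensional Euclidean volume. By Lelong's theorem, $\operatorname{vol}(Y\cap B(y,u))/u^{2p}$ is nondecreasing in $u$. Integration by parts then gives

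$$\int_{Y\cap B(0,u)}\log\frac u{\|x\|}\le\operatorname{vol}(Y\cap B(0,u)),\qquad\int_{Y\cap B(0,u)}\left(\frac u{\|x\|}\right)^{7/4}\le8\operatorname{vol}(Y\cap B(0,u)).\tag{4}$$

For a curve $X$, we write area in place of vol. We have

$$\operatorname{area}(X\cap B(y,u))\le\pi u^2\deg X,\qquad\operatorname{area}(X\cap B(y,u))\ge\pi u^2\ \text{ if }y\in X.\tag{5}$$

The Fubini–Study area measure $\omega$ on $X$ is at most the Euclidean one and has total mass $\pi\deg X$.

Finally, let $h$ be a polynomial vanishing on no component of $Y$, and let $0<\eta\le u$. The Poincaré–Lelong formula, tested against a radial cutoff function, gives

$$\operatorname{vol}(Y\cap\{h=0\}\cap B(y,u))\le O(N\eta^{-2})\int_{Y\cap B(y,u+\eta)}\big|\log|h|\big|,\tag{6}$$

where the left side is a $(2p-2)$-dimensional volume.

## 2 Summing over all paths

We begin with a form of the Kac–Rice inequality; see [2] for the general theory. A *Gaussian polynomial* is a fixed polynomial plus a linear combination of fixed polynomials with independent standard complex Gaussian coefficients.

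**Lemma 4** *Let $X$ be a fixed curve and $h$ a Gaussian polynomial. At smooth points of $X$, let $h'$ be the derivative along a tangent vector of Fubini–Study norm one. Let $V(x)$ be the variance of $h(x)$, and let $V'(x)$ be the variance of $h'(x)$ given $h(x)$. Suppose that $\beta=0$, or that $\beta=1/4$ and $V'>0$. For every Borel function $\psi\ge0$ vanishing where $V=0$,*

$$\mathbb E\sum_x\frac{\psi(x)}{|h'(x)|^{2+2\beta}}\le\int_{X\cap\{V>0\}}\frac{\psi}{V\,(V')^\beta}\,d\omega,$$

*where the sum is over the simple zeros of $h$ in the smooth part of $X$.*

**Proof.** This is an inequality between measures, so we may assume that $\psi$ is continuous with compact support in the smooth part of $X\cap\{V>0\}$. The sum is then at most

$$\liminf_{u\to0}\frac1{\pi u^2}\int_{X\cap\{|h|<u\}}\psi\,|h'|^{-2\beta}d\omega.$$

The probability that $|h(x)|<u$ is at most $u^2/V(x)$. Given $h(x)$, the mean of $|h'(x)|^{-2\beta}$ is at most its value for a centered Gaussian, which is $\Gamma(1-\beta)V'(x)^{-\beta}$. Since $\Gamma(1-\beta)\le\pi$, Fatou's lemma completes the proof. □

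For $1\le i\le N$ and $t\in[0,1]$, let

$$X_{i,t}=\{x: H_j(x,t)=0\text{ for all }j\ne i\}.$$

A polynomial $H_j(\cdot,t)$ almost surely does not vanish identically on a given irreducible set of positive dimension. Hence $X_{i,t}$ is almost surely a curve, possibly empty, of degree at most $d^{N-1}$. At a nonsingular solution $x$ of $H(\cdot,t)=0$, this curve is smooth with tangent vector $Df(x)^{-1}e_i$. For $h=H_i(\cdot,t)$, it follows that

$$|h'(x)|^{-1}=\|Df(x)^{-1}e_i\|_x.\tag{7}$$

Put $s=1-t>0$. The variance of $h(x)$ is $V(x)=K(x)-1+s^2\ge\|x\|^2+s^2$, and the covariance kernel of $h$ dominates $s^2K_d$. Using Lemma 2(c), we obtain

$$K/V\le s^{-1/4}\left(1+\|x\|^{-7/4}\right),\qquad K/V'\le q/s^2.\tag{8}$$

**Theorem 5** *For all $N\ge1$ and $d\ge2$, both $\mathbb E\mathcal J$ and $\mathbb E(Z^2\mathcal I)$ are at most $q^{O(1)}d^N$.*

**Proof.** We have $\nu^{5/2}\le N^{1/4}K^{5/4}\sum_i\|Df^{-1}e_i\|_x^{5/2}$. Fix $i$ and $t<1$, and condition on the equations other than the $i$th. Apply Lemma 4 with $\beta=1/4$ and $\psi=K^{5/4}$. By (7) and (8), the expected sum of $K^{5/4}\|Df^{-1}e_i\|_x^{5/2}$ over all nonsingular solutions is at most

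$$q^{1/4}s^{-3/4}\int_{X_{i,t}}\left(1+\|x\|^{-7/4}\right)d\omega\le10\pi q^{1/4}s^{-3/4}d^{N-1}.$$

Here we used (4) and (5) on the unit ball. Summing over $i$ and integrating over $t$ bounds $\mathbb E\mathcal J$. Since $\mathcal I^{5/4}\le\mathcal J$, the second bound follows from Hölder's inequality and Lemma 2(d). □

## 3 Geometry of the path

Let $\Omega=\{x:\|x\|_\infty\le2\}$. Within distance $1$ of $\Omega$, we have $\kappa\le q$.

### 3.1 Values at separated points

**Lemma 6** *Consider finitely many points $x_j$ within distance $1$ of $\Omega$, and let $G$ be the Gram matrix of the unit vectors $\phi(x_j)/\|\phi(x_j)\|$.*

*(a) If there are $m\le d$ points with pairwise distances at least $\eta$, where $\eta\le1$, then $G\succeq(\eta/q)^{4m}\,\mathrm{Id}$.*

*(b) Suppose that there are $m+1\ge2$ points in $B(z,u)$ with pairwise distances at least $u/2$, where $z\in\Omega$ and $u\le q$. If $k=\lceil32\log(2m)\rceil\le d$, then $G\succeq\frac12\left(u/(2q^2)\right)^{2k}\mathrm{Id}$.*

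**Proof.** For any $k\le d$, Lemma 2(a) and Schur's theorem show that

$$\left(\kappa(x_i,x_j)^k\right)_{i,j}\succeq\tau\,\mathrm{Id}\quad\Longrightarrow\quad G\succeq q^{-2k}\tau\,\mathrm{Id}.\tag{9}$$

(a) For $i\ne j$, the affine function

$$l_{ij}(x)=\frac{\langle x-x_i,x_j-x_i\rangle}{\|x_j-x_i\|\sqrt{\kappa(x_i)}}$$

has coefficient vector of norm at most one. Thus $p_j=\prod_{i\ne j}l_{ij}$ satisfies $\kappa(x,y)^{m-1}\succeq p_j(x)\overline{p_j(y)}$. This polynomial vanishes at all the points except $x_j$, and $|p_j(x_j)|^2\ge(\eta^2/q)^{m-1}$. Averaging over $j$, we may apply (9) with $k=m-1$ and $\tau=(\eta^2/q)^{m-1}/m$.

(b) Let $y_j=(x_j-z)/u$. The linear map sending $(1,x)$ to $(1,(x-z)/u)$ has norm at most $2q/u$. Hence

$$\left(\kappa(x_i,x_j)^k\right)\succeq(u/2q)^{2k}\left(\kappa(y_i,y_j)^k\right).$$

For $i\ne j$,

$$\frac{|\kappa(y_i,y_j)|^2}{\kappa(y_i)\kappa(y_j)}\le1-\frac{\|y_i-y_j\|^2}{\kappa(y_i)\kappa(y_j)}\le\frac{15}{16}.$$

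After we normalize its diagonal, the matrix $(\kappa(y_i,y_j)^k)$ therefore has off-diagonal entries of modulus at most $e^{-k/32}\le1/(2m)$. Since $\kappa(y_j)\ge1$, diagonal dominance gives $(\kappa(y_i,y_j)^k)\succeq\mathrm{Id}/2$. Now apply (9). □

### 3.2 Local area

The curves $X_{i,t}$ have exponentially large degree, but no small ball contains much of their area.

**Theorem 7** *There is a number $r=q^{-O(1)}\le1/(4q)$ such that, for each fixed $i$ and $t\in[0,1]$, typically*

$$\mathcal A_{i,t}:=\sup_{y\in\Omega}\operatorname{area}(X_{i,t}\cap B(y,r))\le q^{O(\sqrt N)}.$$

*Moreover, $\mathbb E\mathcal A_{i,t}\le q^{O(\sqrt N)}$.*

**Proof.** The second claim follows from the first, since $\mathcal A_{i,t}\le\pi d^{N-1}$ by (5). We may take $i=N$. Write $h_j=H_j(\cdot,t)$ and, for $I\subset\{1,\dots,N-1\}$, let $Y_I$ be the common zero set of the $h_j$ with $j\in I$. Almost surely, each $Y_I$ is empty or of pure dimension $N-|I|$.

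Let $\tau=q^{-2}$. By (2), we can choose $r$ as stated so that, if $Z\le Z_0$,

$$\|Df(x)-Df(y)\|\le\frac\tau{2\sqrt N}\sqrt{K(y)}\quad\text{whenever }\|x-y\|\le4r.\tag{10}$$

The set $\Omega$ has an $r$-net of $q^{O(N)}$ points. It suffices to bound the area in $B(y,2r)$ for each point $y$ of this net. Fix $y$, and let $C_1$ be a constant to be chosen below.

*Most of the equations define a graph.* The rows $b_j=Dh_j(y)/\sqrt{K(y)}$ are independent Gaussian vectors with covariance at least $q^{-3}\mathrm{Id}$, by Lemma 2(c). Choose $I$, possibly empty, to maximize $\tau^{-2|I|}$ times the Gram determinant of $(b_j)_{j\in I}$. By maximality, each row outside $I$ is within $\tau$ of the span of the rows in $I$. Likewise, each row in $I$ is at distance at least $\tau$ from the span of the other rows in $I$.

For a fixed set omitting $\ell$ rows, the span has codimension $\ell+1$. The first property then has probability at most $(\tau^2q^3)^{\ell(\ell+1)}\le q^{-\ell^2}$. So, except with probability $2^Nq^{-C_1N}$, the set $I$ omits at most $\sqrt{C_1N}$ rows.

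The second property shows that the pseudoinverse of the matrix $(b_j)_{j\in I}$ has norm at most $\sqrt N/\tau$. For $x,x'\in Y_I\cap B(y,4r)$, it follows from (10) that the component of $x-x'$ orthogonal to the kernel of this matrix has norm at most $\|x-x'\|/2$. Thus projection onto the kernel is injective on $Y_I\cap B(y,4r)$, with a $2$-Lipschitz inverse. Since $4r\le1/16$,

$$\operatorname{vol}(Y_I\cap B(y,4r))\le1.\tag{11}$$

*Each remaining equation costs a polynomial factor.* Let $\eta=r/(2N)$. Fix a set $J\subset\{1,\dots,N-1\}$, an index $j<N$ outside $J$, and a radius $u=2r+3\eta a$ with integer $0\le a<N$. For $x\ne0$, write $h_j(x)=\sqrt{V(x)}\,\xi(x)$, where $\xi(x)$ is a standard complex Gaussian independent of $Y_J$. Since $K-1\le V\le K$ and $K\ge\kappa$, on $B(y,4r)$ we have

$$\tfrac18\min(1,\|x\|^2)\le V(x)/K(y)\le4.$$

Consequently,

$$\left|\log\frac{|h_j(x)|}{\sqrt{K(y)}}\right|\le\big|\log|\xi(x)|\big|+O(\log q)+\log^+\frac\eta{\|x\|}.$$

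We have $\mathbb Ee^{|\log|\xi(x)||}\le\mathbb E|\xi(x)|+\mathbb E|\xi(x)|^{-1}\le3$. By the inequalities of Jensen and Markov, the average of the first term over $Y_J\cap B(y,u+\eta)$ is at most $C_1N\log q$, except with probability $3q^{-C_1N}$. The last term vanishes on this set unless $B(0,\eta)\subset B(y,u+3\eta)$, and in that case (4) bounds its integral. Applying (6) to $h_j/\sqrt{K(y)}$ gives

$$\operatorname{vol}(Y_{J\cup\{j\}}\cap B(y,u))\le C_1q^{O(1)}\operatorname{vol}(Y_J\cap B(y,u+3\eta)).\tag{12}$$

There are $q^{O(N)}$ choices of $(y,J,j,u)$, with an exponent independent of $C_1$. For large $C_1$, all these estimates typically hold together. Starting from (11), apply (12) once for each equation omitted from $I$. □

### 3.3 Covering the path

**Theorem 8** *There is a constant $C_0$ such that, if $d\ge C_0\sqrt N\log q$, the following typically hold.*

*(a) The path lies in $\Omega$.*

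*(b) For $0<\rho\le r$, every set of points on the path with pairwise distances at least $\rho$ has at most $q^{O(\sqrt N)}\rho^{-2}$ elements.*

*(c) Along the path, $\sqrt K\,\|Df^{-1}\|\le q^{O(N)}$.*

**Proof.** Choose a unitary matrix $T$, depending measurably on $f(0)$ alone, with $Tf(0)=\|f(0)\|e_N$. The system $T(f-f(0))$ has the same distribution as $f-f(0)$. Let $X$ be the curve defined by its first $N-1$ entries, and let $h$ be its last entry. Then $X$ is distributed as $X_{N,1}$ and is independent of $h$. Moreover,

$$x(t)\in X,\qquad h(x(t))=-(1-t)\|f(0)\|.\tag{13}$$

Call a continuous arc in $X$ *flat* if it starts at some $y\in\Omega$, ends at distance $r/2$ from $y$, and satisfies $|h-h(y)|\le\delta\sqrt{K(y)}$ throughout. We claim that typically there are no flat arcs, for a suitable $\delta=q^{-O(\sqrt N)}$.

Let $k=\lceil\sqrt N\rceil+2\le d$ and $\eta=r/(16k)$, and assume $\delta\le\eta$. For each $z$ in an $r/8$-net of $\Omega$ with $q^{O(N)}$ points, define the shells

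$$R_j=\{x:\ r/8+(4j-3)\eta\le\|x-z\|\le r/8+(4j-1)\eta\},\qquad1\le j\le k.$$

Let $\Lambda_z$ be the product area of the set of tuples $(x_1,\dots,x_k)\in\prod_j(X\cap R_j)$ such that

$$|h(x_j)-h(x_1)|\le L\delta\sqrt{K(z)}\quad\text{for all }j,\qquad\text{where }L=16qZ_0.\tag{14}$$

Suppose that $Z\le Z_0$ and that a flat arc exists. It crosses all the shells around some $z$. Each shell then contains at least $\eta/(2\delta)$ balls of radius $\delta$, centered on the arc and with disjoint interiors. By (5), their intersection with $X$ has area at least $\eta\delta$. By (2), we have $|h-h(y)|\le(2+4qZ_0)\delta\sqrt{K(z)}$ on these balls. Hence $\Lambda_z\ge(\eta\delta)^k$.

Now condition on a curve $X$ satisfying the bound of Theorem 7. The differences $h(x_j)-h(x_1)$ have the same joint distribution as $f_1(x_j)-f_1(x_1)$. By Lemma 6(a), the covariance matrix of these $k-1$ differences is at least $q^{-O(k)}K(z)\,\mathrm{Id}$. A fixed tuple therefore satisfies (14) with probability at most $(q^{O(k)}\delta^2)^{k-1}$. Thus

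$$\mathbb E(\Lambda_z\mid X)\le q^{O(k\sqrt N+k^2)}\delta^{2k-2}=q^{O(N)}\delta^{2k-2}.$$

By Markov's inequality, the probability that $\Lambda_z\ge(\eta\delta)^k$ for some $z$ is at most $q^{O(N)}\delta^{k-2}$. Taking $\delta=q^{-C_2\sqrt N}$ with $C_2$ large proves the claim. From now on, assume that $Z\le Z_0$, that $X$ satisfies the area bound, and that there are no flat arcs.

(a) If the path reaches a point $y$ with $\|y\|_\infty=2$, then $\delta\sqrt{K(y)}\ge\delta2^d\ge Z_0$, provided that $C_0$ is large. By (13), following the path from $y$ back toward the origin produces a flat arc, a contradiction.

(b) Divide $[0,1]$ into $\lceil Z_0/\delta\rceil$ equal intervals. On each one, (13) and the absence of flat arcs keep the path within $r/2$ of its initial point $y$. Balls of radius $\rho/2$ about the separated points on this piece lie in $B(y,r)$ and have disjoint interiors. The count follows from (5) and the area bound.

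(c) Let $\sigma(t)=(\sqrt K\|Df^{-1}\|)^{-1}$, evaluated at $x(t)$. By (2) and Lemma 2(b), the smallest singular value of $Df/\sqrt K$ is a $q^{O(1)}$-Lipschitz function of $x$. Since $\|\dot x\|\le Z_0/\sigma$, the function $\sigma^2$ is $q^{O(1)}$-Lipschitz in $t$.

If $\sigma_0=\min\sigma\le1$, then $\sigma^2\le2\sigma_0^2$ on an interval of length $q^{-O(1)}\sigma_0^2$. By (3) and (a), we have $\nu\ge1/(q\sigma)$, so $\mathcal J\ge q^{-O(1)}\sigma_0^{-1/2}$. By Theorem 5 and Markov's inequality, typically $\mathcal J\le q^{O(N)}$. Hence $\sigma_0\ge q^{-O(N)}$. □

## 4 Adaptive measurements

For a subspace $E$ of $\mathbb C^{\binom{N+d}d}$, let $\Pi_E$ be the orthogonal projection onto $E$. Knowing $A\Pi_E$ amounts to knowing $\dim E$ linear measurements of each equation.

An *exploration of size $m$* is a sequence $E_1\subset\dots\subset E_n$, of fixed length, of random subspaces of dimension at most $m$. We require that $E_1$ be deterministic and contain $\phi(0)$, and that $E_{j+1}$ be a measurable function of $A\Pi_{E_1},\dots,A\Pi_{E_j}$.

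### 4.1 What an exploration can find

Fix $m\ge2$ and put

$$k=\lceil32\log(2m)\rceil,\qquad\theta=(r/q^3)^{2k}=m^{-O(\log q)}.$$

The measurements in $E$ nearly determine $f$ on the set

$$U(E)=\{x\in\Omega:\operatorname{dist}(\phi(x),E)^2<\theta K(x)\}.$$

**Lemma 9** *If $\dim E\le m$ and $k\le d$, then $U(E)$ is covered by $M=m^{O(\log q)}$ balls of radius $r$ centered in $\Omega$.*

**Proof.** Let $z\in\Omega$ and $r\le u\le q$. Suppose that $U(E)\cap B(z,u)$ contains $m+1$ points with pairwise distances at least $u/2$. The corresponding unit vectors $\phi(x_j)/\|\phi(x_j)\|$ have linearly dependent projections onto $E$. Their Gram matrix therefore has an eigenvalue smaller than

$$(m+1)\theta\le\tfrac12\left(r/(2q^2)\right)^{2k},$$

contradicting Lemma 6(b).

Taking a maximal separated subset, we can thus cover $U(E)\cap B(z,u)$ by at most $m$ balls of radius $u/2$ centered in $\Omega$. Start with $B(0,q)\supset\Omega$ and repeat $\lceil\log_2(q/r)\rceil$ times. □

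The set $U(E_n)$ depends on $f$, so Lemma 4 does not apply to it directly. We instead account for each point at the stage when it enters the set. At that stage, the value of $f$ there is still sufficiently random.

**Theorem 10** *If $k\le d$, then every exploration of size $m$ satisfies*

$$\mathbb E\int_0^1\sum_x\nu(x)^2\,dt\le m^{O(\log q)}q^{O(\sqrt N)},$$

*where the sum is over the nonsingular solutions of $H(\cdot,t)=0$ in $U(E_n)$.*

**Proof.** Write $U_j=U(E_j)$ and $\Pi_j=\Pi_{E_j}$, and let $\mathcal F_j$ be generated by $A\Pi_1,\dots,A\Pi_j$. Given $\mathcal F_j$, the matrix $A$ has the distribution of

$$A\Pi_j+A'(\mathrm{Id}-\Pi_j),$$

where $A'$ is an independent standard Gaussian matrix. This follows by induction: $E_{j+1}$ is $\mathcal F_j$-measurable, and restrictions of $A'$ to orthogonal subspaces are independent.

Fix $i$ and $t<1$. Condition on $\mathcal F_j$ and on all rows of $A$ except the $i$th. This fixes the curve $X_{i,t}$ and the set $U_{j+1}\setminus U_j$. Since $\phi(0)\in E_j$, the Gaussian polynomial $H_i(\cdot,t)$ now has variance $\operatorname{dist}(\phi(x),E_j)^2$ at $x$. This is at least $\theta K(x)$ on $U_{j+1}\setminus U_j$. Apply Lemma 4 with $\beta=0$, use (7), and remove the conditioning. Summing only over nonsingular solutions, we obtain

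$$\mathbb E\sum_{x\in U_{j+1}\setminus U_j}K(x)\|Df(x)^{-1}e_i\|_x^2\le\theta^{-1}\,\mathbb E\operatorname{area}\big(X_{i,t}\cap(U_{j+1}\setminus U_j)\big).$$

These sets are disjoint subsets of $U_n$. By Lemma 9, their total contribution is at most $\theta^{-1}M\,\mathbb E\mathcal A_{i,t}$.

The set $U_1$ is deterministic. By Lemma 4 and (8), its contribution is at most

$$s^{-1/4}\,\mathbb E\int_{X_{i,t}\cap U_1}\left(1+\|x\|^{-7/4}\right)d\omega\le s^{-1/4}r^{-2}(2M+8)\,\mathbb E\mathcal A_{i,t},$$

where $s=1-t$ and we used (4) on $B(0,r)$. Apply Theorem 7, sum over $i$, and integrate over $t$. □

### 4.2 An exploration that finds the path

The following procedure is used only in the analysis, so its running time is irrelevant. For a constant $C_3$ to be chosen, set

$$b=\lceil4\sqrt N\rceil,\qquad\rho=q^{-C_3\sqrt N},\qquad\epsilon=\rho^{b/2}.$$

Then $\epsilon\le q^{-2C_3N}$ and $\sqrt\epsilon\le\rho$. Let $n$ be the least integer exceeding the bound in Theorem 8(b).

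---

**Procedure 1** `Explore`

**Input:** A system $f=A\phi$.
**Output:** Subspaces $E_1\subset\dots\subset E_n$.

1. Initialize $Q:=\{0\}$.
2. **for** $j=1,\dots,n$ **do**
   - Let $E_j$ be the span of all partial derivatives of $\phi$ of orders $0,\dots,b-1$ at the points of $Q$.
   - Set $\tilde f:=A\Pi_{E_j}\phi$.
   - Let $W$ be the connected component containing $(0,1)$ of
$$\left\{(x,t)\in\mathbb C^N\times[0,1]:\ \operatorname{dist}(x,Q)\le3\rho,\ \ \|\tilde f(x)-t\tilde f(0)\|\le\epsilon\sqrt{K(x)}\right\}.$$
   - **if** some $(x,t)\in W$ has $\operatorname{dist}(x,Q)=3\rho$, **then** add to $Q$ the lexicographically smallest such $x\in\mathbb R^{2N}$.
3. **return** $E_1,\dots,E_n$.

---

The set $W$ is compact and semialgebraic, so the selection is well defined and measurable. It depends only on the measurements already made. Hence the output is an exploration of size $m=nq^b$.

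**Theorem 11** *For a sufficiently large constant $C_3$ and $d\ge C_0\sqrt N\log q$, typically every point $x$ of the path lies in $\Omega$ and satisfies*

$$\operatorname{dist}(\phi(x),E_n)\le\epsilon\sqrt{K(x)}.$$

**Proof.** Assume that $Z\le Z_0$ and that the conclusions of Theorem 8 hold. The implied constants in this proof do not depend on $C_3$. Take $C_3$ large enough that $3\rho\le r$.

Consider round $j$ and a point $x$ within $3\rho$ of some $z\in Q$. The Taylor polynomial of $\phi$ at $z$ of degree $b-1$ takes values in $E_j$. Cauchy's estimate on $B(z,1/q)$ and Lemma 2(b) give

$$\operatorname{dist}(\phi(x),E_j)\le8(3\rho q)^b\sqrt{K(x)}=8(3q)^b\epsilon^2\sqrt{K(x)}.$$

Since $\|A\|\le Z_0\sqrt S\le q^{O(N)}$, for large $C_3$ we obtain

$$\operatorname{dist}(\phi(x),E_j)\le\epsilon\sqrt{K(x)},\qquad\|f(x)-\tilde f(x)\|\le\epsilon\sqrt{K(x)}.\tag{15}$$

Also $\tilde f(0)=f(0)$, so $\|H(x,t)\|\le2\epsilon\sqrt{K(x)}$ on $W$.

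On the other hand, if $\|x-x(t)\|=\sqrt\epsilon$, then Theorem 8(c) and (2) give

$$\|H(x,t)\|\ge\left(q^{-O(N)}\sqrt\epsilon-4Z_0q^2\epsilon\right)\sqrt{K(x(t))}>2\epsilon\sqrt{K(x)}$$

for large $C_3$. The continuous function $\|x-x(t)\|$ on the connected set $W$ thus omits the value $\sqrt\epsilon$. It vanishes at $(0,1)$, so it is less than $\sqrt\epsilon\le\rho$ throughout $W$.

It follows that every point of $Q$ is within $\rho$ of the path. Points of $Q$ have pairwise distances at least $3\rho$, so Theorem 8(b) gives $|Q|<n$ at all times. Some round $j\le n$ therefore adds no point, and then $E_j=E_n$.

In that round, the whole path is at distance less than $3\rho$ from $Q$. Otherwise, follow it from $t=1$ until the distance first equals $3\rho$. By (15), the graph of this piece lies in $W$, and a point would have been added. The first inequality in (15) now applies along the whole path. □

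## 5 Complexity analysis for Newton tracking

**Theorem 12** *There is an absolute constant $C$ with the following property. Let $f$ be a Kac or Kostlan system of $N$ polynomials of degree $d\ge2$ in $N$ variables, with $d\ge C\sqrt N\log(Nd)$. For the path of (1) starting at the origin, both $\mathbb E\mathcal L$ and the average number of steps of* `ModifiedNewtonTracker` *are at most*

$$\exp\left(C\sqrt N\log^2(Nd)\right).$$

*For Kostlan systems, the average number of steps of the algorithm of [1] is at most $\sqrt S$ times this bound.*

**Proof.** Note that $\log q\le4\log(Nd)$. By Theorem 1 and Lemma 3, it suffices to show that

$$\mathbb E(Z^2\mathcal I)\le\exp\left(O(\sqrt N\log^2q)\right).\tag{16}$$

With $C_3$ fixed, `Explore` has size $m=q^{O(\sqrt N)}$. For large $C$, the degree hypotheses of Theorems 10 and 11 both hold. Moreover, $\theta\ge q^{-O(\sqrt N\log q)}$ and $\epsilon\le q^{-N}$. Hence there is a constant $c>0$ such that $\epsilon^2<\theta$ whenever $\log q\le c\sqrt N$.

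If $\log q>c\sqrt N$, then $N\log d\le c^{-1}\sqrt N\log^2q$, and (16) follows from Theorem 5.

Otherwise, let $\mathcal G$ be the event that $Z\le Z_0$ and the path lies in $U(E_n)$. This event is typical by Theorem 11. On $\mathcal G$, the point $x(t)$ is one of the solutions counted in Theorem 10. Therefore,

$$\mathbb E(Z^2\mathcal I\,\mathbf 1_{\mathcal G})\le Z_0^2\,m^{O(\log q)}q^{O(\sqrt N)}=\exp\left(O(\sqrt N\log^2q)\right).$$

On the complement, Hölder's inequality, Lemma 2(d), and Theorem 5 give

$$\mathbb E(Z^2\mathcal I\,\mathbf 1_{\mathcal G^c})\le(\mathbb EZ^{20})^{1/10}(\mathbb E\mathcal J)^{4/5}\,\mathbb P(\mathcal G^c)^{1/10}\le q^{O(1)}(d/q)^{4N/5}\le q^{O(1)}.$$

Adding the two estimates proves (16). □

**Corollary 13** *There is an absolute constant $C'$ such that, for equal degrees $d\ge\max\{2,\,C'\sqrt N\log N\}$, the following averages are at most $S^{C'}$:*

- *the number of steps of* `ModifiedNewtonTracker` *on Kac or Kostlan systems;*
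- *the number of steps of the algorithm of [1] on Kostlan systems.*

*If $\varepsilon>0$ is fixed and $N^{1/2+\varepsilon}\le d\le N^{1/\varepsilon}$, then the first average is $S^{o(1)}$ as $N\to\infty$.*

**Proof.** If $d\ge N^2$, then $S\ge(d/N)^N\ge d^{N/2}$ and $q\le8S$. The bound follows from Theorem 1, Lemma 3, and Theorem 5.

If $d<N^2$, then $N\ge2$ and $\log(Nd)\le3\log N$, so Theorem 12 applies for large $C'$. With $a=\lceil\sqrt N\log N\rceil\le d$, we have

$$S\ge\binom{N+a}a\ge(1+N/a)^a.$$

Thus $\sqrt N\log^2N=O(\log S)$, and the bounds of Theorem 12 are polynomial in $S$.

For the last claim, $\log S\ge\min(N,d)\log2$, while the logarithm of the first bound in Theorem 12 is $O(\varepsilon^{-2}\sqrt N\log^2N)$. □

**Remark 14** The proof uses the lower bound on $d$ in an essential way. The exploration is allowed $q^{O(\sqrt N)}$ measurements, and Lemma 9 needs enough coefficients for $f$ to remain random after so many. For bounded $d$, these measurements could determine $f$ completely. Whether the average number of steps is polynomial in that case, even for quadratic systems, remains open.
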